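# Hidden Relationships with Known Marginals: The Exact Minimax-Regret Estimator for Continuous Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal $X$ is to be estimated from measurements $Y$ when only their separate joint laws with an unobserved instrument $Z$ are known. Michaeli and Eldar proved that $\mathbb E[\mathbb E[X|Z]|Y]$ minimizes the worst-case squared-error regret over a set that retains from the law of $(X,Z)$ only a conditional mean and a second moment. We solve the problem over the distributions that agree with both laws in full, assuming that $X$ is square integrable and that $Y$ has a conditional density given $Z$. The minimax regret equals the minimal error in estimating $X$ from $Z$, less an optimal transport term. The optimal estimator is unique and is determined by a convex program. The iterated expectation is optimal for every signal law if and only if conditioning on $Y$ commutes with conditioning on $Z$. Its worst-case regret is at most four times the optimum, and this constant is sharp. For binary signals, an instrumental-variable estimator is exactly optimal whenever it takes values in $[0,1]$ and meets an explicit source condition. For finite signal and instrument alphabets, we also bound the error of learning the solution from examples.**

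***Index Terms*—Bayesian estimation, minimax regret, data combination, optimal transport, instrumental variables.**

## I. Introduction

Many estimation tasks must be carried out without a single example in which the signal $X$ and the measurements $Y$ appear together. Often there are two other collections of examples, one pairing $X$ with an auxiliary variable $Z$ and one pairing $Y$ with $Z$. Clean and degraded images may each carry landmark annotations, and two surveys may share some questions. Such data determine the laws $P_{XZ}$ and $P_{YZ}$, but generally not the minimum mean-squared error (MMSE) estimator $\mathbb E[X|Y]$.

Michaeli and Eldar [1] call this setting model M2, and $Z$ the instrument. They study two designs. An *oblique* estimator solves $\mathbb E[g(Y)|Z]=\mathbb E[X|Z]$, as in nonparametric instrumental-variable regression [2]. The other design minimizes the worst-case regret, that is, the excess error over the MMSE estimator. Their main result [1, Theorem 8] identifies the minimizer as $\mathbb E[\mathbb E[X|Z]|Y]$. The worst case in that theorem ranges over all densities with the given $f_{YZ}$, $\mathbb E[X|Z]$ and $\mathbb E\|X\|^2$. It therefore includes distributions that contradict the known law $P_{XZ}$. The proof reflects $X$ about $\mathbb E[X|Z]$, an operation that is generally inadmissible once $P_{XZ}$ is fixed.

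The multi-domain extension in [3] likewise describes the uncertainty through optimal predictors and a second moment. Yamane *et al.* [4] learn the same iterated expectation under conditional mean independence. They also give minimax bounds when that assumption is relaxed, over classes in which the marginals vary. In econometrics, Cross and Manski [5] and Molinari and Peski [6] describe the regression functions compatible with two overlapping marginals for finite-valued covariates. D'Haultfœuille, Gaillac and Maurel [7] do so for partially linear models, using optimal transport. These works characterize the compatible regressions, rather than the estimator with the smallest worst-case regret. To our knowledge, that estimator has not been determined.

We determine it for every square-integrable vector signal, under a condition on $P_{YZ}$ that holds whenever the density $f_{YZ}$ of model M2 exists. The estimator of [1], and its regret bound [1, Theorem 11], correspond to one feasible point of our convex program. We characterize when this point is optimal and show that it can lose a factor arbitrarily close to four. We also find that, for a class of discrete signals, the minimax-regret estimator is an oblique one.

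The proof combines the purification theorem of Dvoretzky, Wald and Wolfowitz [8] with a duality of Kantorovich type [9]. When $Y$ and $Z$ are independent, our transport term reduces to the Wasserstein barycenter problem of Agueh and Carlier [10]. Related couplings arise in fair regression [11] and in the design of privacy-preserving signals [12].

Section II states the problem, and Section III solves it. Section IV compares the solution with the two designs of [1]. Section V treats learning from examples. The longer proofs are in the appendices.

## II. Problem Formulation

The random variables (RVs) $X$, $Y$ and $Z$ take values in $\mathbb R^M$, $\mathbb R^N$ and $\mathbb R^Q$. We are given laws $P_{XZ}$ and $P_{YZ}$ with a common $Z$-marginal, and we assume throughout that $\mathbb E\|X\|^2<\infty$. Let $\mathcal F$ be the set of laws of $(X,Y,Z)$ with these two marginals. An estimator is a Borel function $g$ with $\|g\|_Y^2=\mathbb E\|g(Y)\|^2<\infty$; any other function has infinite regret. Estimators that agree almost surely (a.s.) are identified. We write

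$$
\phi(Z)=\mathbb E[X|Z],\quad U=X-\phi(Z),\quad \sigma^2=\mathbb E\|U\|^2,\quad g_0(Y)=\mathbb E[\phi(Z)|Y].
$$

Our assumption on the measurements is the following.

**(D)** $P_Y$ has no atoms, and $P_{YZ}$ has a density $k(y,z)$ with respect to $P_Y\otimes P_Z$.

It holds whenever $Y$ has a conditional Lebesgue density given $Z$. The signal and the instrument may be discrete or continuous.

### A. Objectives

We seek the estimator that attains

$$
R^\star=\inf_g R(g),\qquad R(g)=\sup_{P\in\mathcal F}\mathbb E_P\big\|\mathbb E_P[X|Y]-g(Y)\big\|^2. \tag{1}
$$

The expectation in (1) is the difference between the mean-squared error of $g$ and the MMSE under $P$. In [1, Theorem 8], the role of $\mathcal F$ is played by the set $\mathcal A$ of all densities with the given $f_{YZ}$, $\phi$ and $\mathbb E\|X\|^2$.

## III. Estimation with Full Marginal Knowledge via Worst-Case Design

### A. Minimax Regret Estimation

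The supremum in (1) maximizes a convex function of $P$. Our first step is to replace it by a linear problem.

Call a square-integrable RV $H\in\mathbb R^M$ a *perturbation* if it is conditionally independent of $Z$ given $Y$. Call it *centered* if also $\mathbb E[H|Y]=0$. An *extension* is a law of $(X,Y,Z,H)$ whose $(X,Y,Z)$-marginal lies in $\mathcal F$ and under which $H$ is a perturbation. The perturbation may depend on $X$.

**Lemma 1:** *Under (D), every estimator satisfies*

$$
R(g)=\sup_{\text{extensions}}\mathbb E\big[2H^T(X-g(Y))-\|H\|^2\big]. \tag{2}
$$

*If $f_{XZ}$ and $f_{YZ}$ exist, then restricting $\mathcal F$ to laws with a density does not change $R(g)$.*

*Proof:* See Appendix A. ■

Two objects describe the solution. The first is

$$
\Delta=\inf_{H\text{ centered}}\mathbb E\big[W_2^2(P_{H|Z},P_{U|Z})\big], \tag{3}
$$

where $W_2^2(\mu,\nu)$ is the least mean-squared distance between RVs with laws $\mu$ and $\nu$. Thus $\Delta$ measures how well zero-mean noise generated from $Y$ can imitate the conditional law of the residual $U$.

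The second is a convex functional. A *potential* is a real Borel function $\psi(z,h)$, convex in $h\in\mathbb R^M$, such that $\psi^*(Z,X)$ and each $\psi(Z,h)$ are integrable. Here $\psi^*(z,x)=\sup_h\{h^Tx-\psi(z,h)\}$. Put $\Psi(y,h)=\mathbb E[\psi(Z,h)|Y=y]$ and

$$
b_\psi(y,c)=\sup_{h\in\mathbb R^M}\big\{2\Psi(y,h)-2h^Tc-\|h\|^2\big\}, \tag{4}
$$

$$
J(\psi)=2\,\mathbb E\psi^*(Z,X)+\mathbb E\min_{c\in\mathbb R^M} b_\psi(Y,c). \tag{5}
$$

The first term of $J$ involves only $P_{XZ}$, and the second only $P_{YZ}$. Since $\psi^*$ is convex in $\psi$ and (4) is jointly convex in $(\psi,c)$, the functional $J$ is convex. When $J(\psi)<\infty$, the minimizer

$$
g_\psi(y)=\arg\min_c b_\psi(y,c) \tag{6}
$$

is a.s. unique and defines an estimator, as verified in Appendix B.

**Theorem 2:** *Assume (D). Then*

$$
R^\star=\sigma^2-\Delta=\min_\psi J(\psi), \tag{7}
$$

*and the minimum is attained. Problem (1) has a unique solution $g^\star$, which equals $g_\psi$ for every minimizing potential $\psi$. Moreover, for every estimator $g$ and every potential with $J(\psi)<\infty$,*

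$$
R(g)\ge R^\star+\|g-g^\star\|_Y^2,\qquad R(g_\psi)\le J(\psi). \tag{8}
$$

*Proof:* See Appendix B. ■

Neither part of (D) can simply be dropped. If $U$ is independent of $Z$, then $\Delta=0$. Yet $R^\star=0$, whatever the value of $\sigma^2$, when $Y$ is constant or $Y=Z$.

### B. Relation to the Iterated Expectation

Consider the quadratic potential $\psi_0(z,h)=h^T\phi(z)+\|h\|^2/2$. It has $2\psi_0^*(Z,X)=\|U\|^2$, while $b_{\psi_0}(y,c)$ is zero at $c=g_0(y)$ and infinite elsewhere. Hence $g_{\psi_0}=g_0$ and $J(\psi_0)=\sigma^2$. These are the estimator and the regret bound of [1, Theorems 8 and 11]. We can now replace the bound by an equality.

**Corollary 3:** *Assume (D), and let $\Delta_0$ be the infimum in (3) over all perturbations, centered or not.*

1. *$R(g_0)=\sigma^2-\Delta_0$. Thus $g^\star=g_0$ if and only if $\Delta=\Delta_0$.*
2. *If $U$ is independent of $Z$, then $g^\star=g_0$ and $R^\star=\sigma^2$.*
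3. *If $f_{XZ}$ and $f_{YZ}$ exist, then the minimax regret over $\mathcal A$ equals $\sigma^2$, and only $g_0$ attains it.*

*Proof:* Every perturbation has $\mathbb E[H|Y,Z]=\mathbb E[H|Y]$, so $\mathbb E[H^T(\phi(Z)-g_0(Y))]=0$. For $g=g_0$, the objective in (2) is therefore $\sigma^2-\mathbb E\|U-H\|^2$. Given the law of $(H,Y,Z)$,

$$
\min_{\text{extensions}}\mathbb E\|U-H\|^2=\mathbb E\big[W_2^2(P_{H|Z},P_{U|Z})\big]. \tag{9}
$$

Indeed, conditioning on $Z$ gives "$\ge$". For equality, draw $U$ given $(H,Z)$ according to an optimal coupling, which can be chosen measurably in $Z$ [9, Corollary 5.22]. This proves 1).

For 2), take $H$ independent of $(Y,Z)$ and distributed as $U$. This gives $\Delta=\Delta_0=0$.

For 3), the regret of $g_0$ is $\mathbb E\|\mathbb E[U|Y]\|^2\le\sigma^2$ throughout $\mathcal A$. Now let the signal be $\phi(Z)$ plus nondegenerate Gaussian noise, independent of $Z$, with mean zero and total variance $\sigma^2$. Every density consistent with this signal law and with $f_{YZ}$ belongs to $\mathcal A$. By 2), Lemma 1 and (8), the worst-case regret of $g$ over these densities is at least $\sigma^2+\|g-g_0\|_Y^2$. ■

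Part 3) recovers [1, Theorem 8] and shows that $\Delta$ is exactly the gain from using all of $P_{XZ}$.

The relative gain can be arbitrarily large. Let $Y$ be independent of $Z$, and let $U$ be conditionally $\mathcal N(0,s(Z)^2)$ with $s\ge0$. Then $P_{H|Z}$ does not depend on $Z$. A centered law with standard deviation $t$ has squared distance at least $(t-s)^2$ from $\mathcal N(0,s^2)$, with equality if it is Gaussian. Hence $R^\star=(\mathbb E s(Z))^2$, whereas $\sigma^2=\mathbb E[s(Z)^2]$.

## IV. Comparison with the Earlier Designs

### A. Equivalence with the Obliqueness Approach

In [1], obliqueness and worst-case design are competing principles. With full marginal knowledge, the second can lead to the first.

**Theorem 4:** *Assume (D), and let $X$ take values in a set $\mathcal X$ whose distinct points are at distance at least $d>0$. Suppose that $g$ satisfies:*

*(a) $g(Y)=\mathbb E_P[X|Y]$ for some $P\in\mathcal F$ under which $X$ and $Z$ are conditionally independent given $Y$;*

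*(b) $g(Y)=\mathbb E[\lambda(Z)|Y]$ for some Borel function $\lambda$ whose range has diameter at most $d/2$.*

*Then $g$ is oblique, $g^\star=g$, and $R^\star=\mathbb E\|X\|^2-\|g\|_Y^2$. If $\mathcal X$ is affinely independent, then (a) holds exactly when $g$ is oblique and takes values in the convex hull of $\mathcal X$.*

*Proof:* See Appendix C. ■

Both hypotheses concern only the known marginals; the true law need not satisfy any conditional independence. The last statement covers binary signals and one-hot class labels. Hypothesis (b) is a quantitative form of the source condition used in inverse problems.

For example, let $Y$ and $Z$ be jointly Gaussian with standard marginals and correlation $\theta\in(0,1)$. The functions

$$
p_t(u)=\tfrac12+\tfrac14e^{(t^2-1)/2}\sin(tu)
$$

satisfy $\mathbb E[p_t(Z)|Y]=p_{\theta t}(Y)$, and likewise with $Y$ and $Z$ exchanged. Let $X\in\{0,1\}$ with $\mathbb P(X=1|Z)=p_{\theta^2}(Z)$. Theorem 4 with $\lambda=p_1$ gives $g^\star=p_\theta$, whereas $g_0=p_{\theta^3}$.

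Such differences are not peculiar to discrete signals. For scalar $X$, let $X_\tau=X+\tau G$ with $G\sim\mathcal N(0,1)$ independent of $(X,Z)$, and let $R_\tau$ be the corresponding worst-case regret. The estimator $g_0$ is unchanged, and

$$
\big|\sqrt{R_\tau(g)}-\sqrt{R(g)}\big|\le\tau\quad\text{for every }g. \tag{10}
$$

To see this, start from a consistent law for either signal, and draw the other signal from its conditional law given the first and $Z$. The result is consistent for both problems, and by Jensen's inequality the two regression functions are within $\tau$ in $\|\cdot\|_Y$. If $Z$ has a density, so does $(X_\tau,Z)$.

### B. Best-Case Analysis

We next identify the laws $P_{YZ}$ for which $g_0$ is always optimal. Let $\Pi_Y$ and $\Pi_Z$ denote conditional expectation given $Y$ and given $Z$, acting on $L^2(P_{YZ})$.

**Theorem 5:** *Fix $P_{YZ}$ satisfying (D). The following are equivalent:*

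1. *$g^\star=g_0$ for every square-integrable signal law $P_{X|Z}$;*
2. *$g^\star=g_0$ for every signal law with $X\in\{0,1\}$;*
3. *$\Pi_Y\Pi_Z=\Pi_Z\Pi_Y$.*

*If $f_{YZ}$ exists and 3) fails, then $g^\star\ne g_0$ for some scalar signal for which $f_{XZ}$ exists.*

*Proof:* See Appendix D. ■

When $f_{YZ}$ is everywhere positive, only constants are functions of both $Y$ and $Z$, so 3) reduces to independence. Thus, for every such density with dependent $Y$ and $Z$, the iterated expectation is strictly suboptimal in (1) for some $f_{XZ}$.

### C. Worst-Case Analysis

The loss from using $g_0$ is nevertheless bounded.

**Theorem 6:** *We always have $R(g_0)\le4R^\star$. The constant cannot be reduced, even for scalar RVs with densities $f_{XZ}$ and $f_{YZ}$.*

*Proof:* The upper bound is the usual comparison of a diameter with a radius. The law in $\mathcal F$ that makes $X$ and $Y$ conditionally independent given $Z$ has regression function $g_0$. Hence $\|g-g_0\|_Y\le\sqrt{R(g)}$ for every $g$, and the triangle inequality gives $\sqrt{R(g_0)}\le2\sqrt{R(g)}$.

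For sharpness, fix $\epsilon\in(0,1)$ and let $Z$ be uniform on $[0,1]$. Given $Z=z\le\epsilon$, let $Y$ be uniform on $[0,1]$ and $X$ be Bernoulli with parameter $\epsilon$. Given $Z=z>\epsilon$, let $Y$ be uniform on $[\epsilon,1]$ and $X=0$.

The event $A=\{Y<\epsilon\}$ has probability $\epsilon^2$, and $g_0=\epsilon$ on $A$. The choice $X=1_A$ is consistent with both marginals, so $R(g_0)\ge\epsilon^2(1-\epsilon)^2$.

Under any $P\in\mathcal F$, the RV $V=\mathbb E_P[X|Y]$ lies in $[0,1]$ and has mean $\epsilon^2$. Outside $A$ it is at most $\mathbb P(Z\le\epsilon|Y)\le\epsilon$. Therefore $R(\frac121_A)\le\epsilon^2/4+\epsilon^3$, and

$$
\frac{R(g_0)}{R(\frac121_A)}\ge\frac{4(1-\epsilon)^2}{1+4\epsilon}\longrightarrow4\qquad(\epsilon\to0).
$$

Applying (10) to these two estimators, with $\tau$ small, gives examples with densities. ■

## V. Learning the Estimator from Examples

Suppose that $Z\in\{1,\dots,K\}$ and that $X$ lies in an $m$-point subset $\mathcal X$ of the unit ball. The program then has $mK$ variables, whatever the dimension of $Y$.

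Let $w(y)$ be the vector of probabilities $\mathbb P(Z=z|Y=y)$. Let $\hat w(y)$ be a fixed estimate of it with values in the probability simplex, trained for instance on separate examples of $(Y,Z)$. For an array $a$, define

$$
B(a,w,c)=\max_{\xi_1,\dots,\xi_K\in\mathcal X}\Big\{\Big\|\sum_zw_z\xi_z-c\Big\|^2-2\sum_zw_z\,a(z,\xi_z)\Big\}. \tag{11}
$$

Given $n$ independent examples $(x_i,z_i)$ from $P_{XZ}$ and $n$ independent examples $y_i$ from $P_Y$, let $\hat a$ solve the convex program

$$
\min_{a\in[0,4]^{K\times m}}\ \frac2n\sum_{i=1}^na(z_i,x_i)+\frac1n\sum_{i=1}^n\min_cB(a,\hat w(y_i),c), \tag{12}
$$

and set $\hat g(y)=\arg\min_cB(\hat a,\hat w(y),c)$.

**Theorem 7:** *In this finite-alphabet setting, assume (D). There is a universal constant $C$ such that, on average over the examples,*

$$
\mathbb E\|\hat g-g^\star\|_Y^2\le\mathbb E R(\hat g)-R^\star\le C\sqrt{\frac{mK}{n}}+16\,\mathbb E\|\hat w(Y)-w(Y)\|_1 .
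$$

*Proof:* See Appendix E. ■

## VI. Conclusions

Under condition (D), we found the minimax-regret estimator and its regret when both joint laws with the instrument are known in full. The iterated expectation is optimal for all signals exactly when the two conditional expectations commute, and it is within a sharp factor of four in general. Under the hypotheses of Theorem 4, the optimal estimator is oblique. The general solution is given by a convex program rather than in closed form. Measurements with atoms and losses other than squared error are not covered by Theorem 2.

## Appendix A: Proof of Lemma 1

Completing the square shows that, for $P\in\mathcal F$,

$$
\mathbb E_P\|\mathbb E_P[X|Y]-g(Y)\|^2=\sup_h\mathbb E_P\big[2h(Y)^T(X-g(Y))-\|h(Y)\|^2\big]. \tag{13}
$$

It suffices to let $h$ range over finite-valued Borel functions, which are dense in $L^2(P_Y)$. Since $h(Y)$ is a perturbation, this proves "$\le$" in (2).

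For the converse, fix an extension. The objective in (2) is $L^2$-continuous in $H$, and quantizing $H$ preserves its conditional independence of $Z$. We may therefore assume that $H=h_I$, where $I\in\{1,\dots,n\}$ and the vectors $h_i$ are distinct. Put $q_i(y)=\mathbb P(I=i|Y=y)$. By conditional independence,

$$
\nu_i(z):=\mathbb P(I=i|Z=z)=\int q_i(y)k(y,z)\,P_Y(dy).
$$

The theorem of [8] states that, for finitely many finite atomless signed measures $\mu_j$ and measurable $q_1,\dots,q_n\ge0$ with sum one, there is a measurable partition $(A_i)$ with $\mu_j(A_i)=\int q_i\,d\mu_j$ for all $i,j$. Apply it to $d\mu_j=f_j\,dP_Y$ for $j\le\ell$, where $(f_j)$ is dense in $L^1(P_Y)$. Let $I_\ell(y)$ be the index of the cell containing $y$. Since the indicators and the $q_i$ are bounded by one,

$$
\int1\{I_\ell=i\}f\,dP_Y\longrightarrow\int q_if\,dP_Y\qquad\text{for every }f\in L^1(P_Y). \tag{14}
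$$

Taking $f=k(\cdot,z)$ shows that $\nu_i^\ell(z):=\mathbb P(I_\ell(Y)=i|Z=z)\to\nu_i(z)$ for almost every $z$.

We construct a law $P_\ell$ in three steps.

1. Draw $(Y,Z)$ from $P_{YZ}$, and let $i=I_\ell(Y)$.
2. Set $I'=i$ with probability $\min\{1,\nu_i(Z)/\nu_i^\ell(Z)\}$. Otherwise draw $I'=j$ with probability proportional to $(\nu_j(Z)-\nu_j^\ell(Z))_+$.
3. Draw $X$ from the original conditional law of $X$ given $(I,Z)$, evaluated at $(I',Z)$.

Then $\mathbb P(I'=j|Z)=\nu_j(Z)$, so $(X,Z,I')$ has the original law of $(X,Z,I)$. In particular, $P_\ell\in\mathcal F$. By dominated convergence,

$$
\epsilon_\ell:=\mathbb P(I'\ne I_\ell(Y))=\tfrac12\mathbb E\|\nu^\ell(Z)-\nu(Z)\|_1\to0 .
$$

Use $h(Y)=h_{I_\ell(Y)}$ in (13) for $P_\ell$. The Cauchy–Schwarz inequality gives

$$
\big|\mathbb E_{P_\ell}[h(Y)^TX]-\mathbb E[H^TX]\big|\le2\max_i\|h_i\|\sqrt{\epsilon_\ell\,\mathbb E\|X\|^2}\to0 .
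$$

By (14), also $\mathbb E[h(Y)^Tg(Y)]\to\mathbb E[H^Tg(Y)]$ and $\mathbb E\|h(Y)\|^2\to\mathbb E\|H\|^2$. This proves "$\ge$".

Finally, under $P_\ell$ the law of $X$ given $(Y,Z)$ is a finite mixture of laws bounded by $P_{X|Z}/\nu_j(Z)$, with $\nu_j(Z)>0$. Thus $P_\ell$ has a density whenever $f_{XZ}$ and $f_{YZ}$ exist.

## Appendix B: Proof of Theorem 2

**Step 1: The definitions are well posed.** Let $\psi$ be a potential. On a cube centered at the origin, convexity bounds $|\psi(z,\cdot)|$ by $2|\psi(z,0)|$ plus the sum of its absolute values at the vertices. Hence $\Psi(y,\cdot)$, computed with a regular conditional law, is finite and convex for almost every $y$. Substituting $\Psi=\Psi^{**}$ in (4) and maximizing over $h$ gives

$$
b_\psi(y,c)=\sup_v\big\{\|v-c\|^2-2\Psi^*(y,v)\big\}.
$$

This is $\|c\|^2$ plus a closed convex function of $c$, so it has a unique minimizer unless it is identically $+\infty$. By continuity, the supremum in (4) may be restricted to rational $h$. Thus $b_\psi$ is a normal integrand, and its minimum and minimizer are measurable [13, Theorem 14.37].

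Let $\alpha(Z)=\mathbb E[\psi^*(Z,X)|Z]$. Fenchel's inequality gives $\psi(z,h)\ge h^T\phi(z)-\alpha(z)$, and therefore

$$
b_\psi(y,c)\ge\|c-g_0(y)\|^2-2\,\mathbb E[\alpha(Z)|Y=y].
$$

So $J(\psi)\in[0,\infty]$ is well defined. When it is finite, $\|g_\psi-g_0\|_Y^2\le J(\psi)$, and $g_\psi$ is an estimator.

**Step 2: Upper bound.** Insert $h(Y)^TX\le\psi^*(Z,X)+\psi(Z,h(Y))$ in (13), and condition the last term on $Y$. This yields

$$
R(g)\le2\,\mathbb E\psi^*(Z,X)+\mathbb E\,b_\psi(Y,g(Y)). \tag{15}
$$

In particular, $R(g_\psi)\le J(\psi)$.

**Step 3: Lower bound.** Let

$$
S=\sup\mathbb E\big[2H^TU-\|H\|^2\big], \tag{16}
$$

where the supremum is over extensions with $H$ centered. By (9), whose proof does not use the theorem, $S=\sigma^2-\Delta$. A centered perturbation has $\mathbb E[H|Y,Z]=0$, so $\mathbb E[H^T(X-g(Y))]=\mathbb E[H^TU]$ for every $g$. Lemma 1 now gives $R^\star\ge S$.

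It remains to construct a potential with $J(\psi)\le S$.

**Step 4: Duality for finitely many values of $H$.** Enumerate $\mathbb Q^M$ as $h_1,h_2,\dots$, starting with $h_1=0$ and the $2M$ signed coordinate vectors. Fix $n\ge2M+1$. Let $q(y)$ and $r(x,z)$ range over measurable probability vectors of length $n$. These pairs form a convex, weakly compact subset of $L^2(P_Y)^n\times L^2(P_{XZ})^n$. For $\eta\in L^2(P_Z)^n$ and $\delta\in L^2(P_Y)^M$, define

$$
L=2\,\mathbb E\sum_{i\le n}r_i(X,Z)\big(h_i^TU-\eta_i(Z)\big)+\mathbb E\sum_{i\le n}q_i(Y)\big(2\eta_i(Z)-2h_i^T\delta(Y)-\|h_i\|^2\big).
$$

This function is affine and weakly continuous in each of $(q,r)$ and $(\eta,\delta)$. Since one of the two convex domains is compact, Sion's minimax theorem [14] gives $\sup_{q,r}\inf_{\eta,\delta}L=\inf_{\eta,\delta}\sup_{q,r}L$.

The infimum on the left is $-\infty$ unless, a.s.,

$$
\mathbb E[q_i(Y)|Z]=\mathbb E[r_i(X,Z)|Z]=:\nu_i(Z)\ \text{ for all }i,\qquad\sum_iq_i(Y)h_i=0 .
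$$

In that case, draw $(Y,Z)$, then an index $I$ from $q(Y)$, and then $X$ from $r_I(x,Z)P_{X|Z}(dx|Z)/\nu_I(Z)$. This is an extension with centered $H=h_I$, and $L$ equals the objective in (16). The common minimax value is therefore at most $S$.

Maximizing $L$ pointwise in $q$ and $r$, we obtain $\eta^n$ and $\delta^n$ such that

$$
2\,\mathbb E\max_{i\le n}\big(h_i^TU-\eta_i^n(Z)\big)+\mathbb E\beta^n\le S+\tfrac1n,
$$

where $\beta^n=\max_{i\le n}\{2\mathbb E[\eta_i^n(Z)|Y]-2h_i^T\delta^n(Y)-\|h_i\|^2\}$. Adding the same square-integrable function of $Z$ to all the $\eta_i^n$ leaves the left side unchanged. We may thus arrange that

$$
\mathbb E\Big[\max_{i\le n}\big(h_i^TU-\eta_i^n(Z)\big)\,\Big|\,Z\Big]=0. \tag{17}
$$

Since $\mathbb E[U|Z]=0$, this forces $\eta_i^n\ge0$. We then have $\mathbb E\beta^n\le S+1/n$ and

$$
0\le2\,\mathbb E[\eta_i^n(Z)|Y]\le\beta^n+2h_i^T\delta^n+\|h_i\|^2,\qquad i\le n. \tag{18}
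$$

**Step 5: Passage to the limit.** The first $2M+1$ indices in (18) give $\beta^n\ge0$ and $2|\delta_j^n|\le\beta^n+1$ for each coordinate $j$. Hence $(\beta^n)$ and $(\delta^n)$ are bounded in $L^1$. By (18), so is $(\eta_i^n)_{n\ge i}$ for each $i$. Set $\eta_i^n=0$ for $n<i$.

We use Komlós' theorem [15], a familiar tool for dual attainment in transport problems. It states that an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of every further subsequence, converge a.s. to one integrable limit. A diagonal argument gives a single subsequence along which the Cesàro means of $\beta^n$, $\delta^n$ and all the $\eta_i^n$ converge a.s. Call the limits $\beta$, $\delta$ and $\eta_i\ge0$. Omitting finitely many terms does not affect them.

Fatou's lemma and its conditional version give

$$
\mathbb E\beta\le S,\qquad2\,\mathbb E[\eta_i(Z)|Y]\le\beta+2h_i^T\delta+\|h_i\|^2\quad\text{for all }i. \tag{19}
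$$

For fixed $j$ and almost every $z$, the map $t\mapsto\mathbb E[\max_{i\le j}(h_i^TU-t_i)|Z=z]$ is convex and continuous on $\mathbb R^j$. By (17), it is nonpositive at $(\eta_i^n(z))_{i\le j}$ for $n\ge j$. It is therefore nonpositive at $(\eta_i(z))_{i\le j}$. Letting $j\to\infty$, monotone convergence shows that

$$
a(z,x)=\sup_i\big\{h_i^T(x-\phi(z))-\eta_i(z)\big\}
$$

satisfies $\mathbb E[a(Z,X)|Z]\le0$. As $a\ge-\eta_1$, the RV $a(Z,X)$ is integrable, and $a(z,\cdot)$ is a proper closed convex function for almost every $z$.

Let $\psi(z,\cdot)$ be its conjugate, and set $\psi(z,h)=\|h\|^2/2$ on the exceptional null set. Conjugates of normal integrands are normal integrands [13, Theorem 14.50], so $\psi$ is measurable. For almost every $z$ we have $\psi^*=a$ and

$$
\psi(z,h)\ge h^T\phi(z)\ \text{ for all }h,\qquad\psi(z,h_i)\le h_i^T\phi(z)+\eta_i(z)\ \text{ for all }i. \tag{20}
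$$

The first inequality follows by averaging $\psi(z,h)\ge h^Tx-a(z,x)$ over $P_{X|Z=z}$. The second follows from the definition of $a$. Every $h$ is a convex combination of rational points, so (20) shows that $\psi$ is finite and each $\psi(Z,h)$ is integrable. Thus $\psi$ is a potential.

By (19) and (20), for almost every $y$ and all $i$,

$$
2\Psi(y,h_i)-2h_i^T\big(g_0(y)+\delta(y)\big)-\|h_i\|^2\le\beta(y).
$$

Continuity in $h$ gives $b_\psi(y,g_0(y)+\delta(y))\le\beta(y)$. Consequently $J(\psi)\le2\,\mathbb Ea(Z,X)+\mathbb E\beta\le S$.

**Step 6: Conclusion.** For this potential,

$$
S\le R^\star\le R(g_\psi)\le J(\psi)\le S .
$$

Together with Step 2, this proves (7) and shows that every minimizing potential yields a solution of (1).

Finally, $R(g)-\|g\|_Y^2$ is a supremum of affine functions of $g$. For any solution $g^\star$ and $0<t<1$, it follows that

$$
R^\star\le R\big((1-t)g^\star+tg\big)\le(1-t)R^\star+tR(g)-t(1-t)\|g-g^\star\|_Y^2 .
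$$

Rearranging, dividing by $t$ and letting $t\to0$ gives the first inequality in (8), and hence uniqueness.

## Appendix C: Proof of Theorem 4

Under the law in (a), $\mathbb E[X|Y,Z]=g(Y)$, so $g$ is oblique. Also, $H=X-g(Y)$ is a centered perturbation with $\mathbb E[H^TU]=\mathbb E\|H\|^2$. By Step 3 of Appendix B,

$$
R^\star\ge\mathbb E\|H\|^2=\mathbb E\|X\|^2-\|g\|_Y^2 .
$$

Now take any $P\in\mathcal F$, and let $V=\mathbb E_P[X|Y]$. Obliqueness and (b) give

$$
\mathbb E[X^T\lambda(Z)]=\mathbb E[g(Y)^T\lambda(Z)]=\|g\|_Y^2 .
$$

Hence $\mathbb E[V^Tg(Y)]=\|g\|_Y^2-\mathbb E[(X-V)^T(\lambda(Z)-g(Y))]$. Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$ given $Y$. Using $\mathbb E\|V\|^2=\mathbb E\|X\|^2-\mathbb E\|X-V\|^2$, we obtain

$$
\mathbb E\|V-g(Y)\|^2=\mathbb E\|X\|^2-\|g\|_Y^2+\mathbb E\Big[(X-X')^T\big(\lambda(Z)-\lambda(Z')\big)-\tfrac12\|X-X'\|^2\Big].
$$

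The last integrand vanishes when $X=X'$. Otherwise it is at most $\frac12\|X-X'\|\,(d-\|X-X'\|)\le0$. So $R(g)$ meets the lower bound, and $g=g^\star$.

Suppose that $\mathcal X$ is affinely independent and that $g$ is oblique with values in its convex hull. Let $\kappa_x$, $x\in\mathcal X$, be the barycentric coordinates, which are affine functions. Given $(Y,Z)$, draw $X=x$ with probability $\kappa_x(g(Y))$. Then

$$
\mathbb P(X=x|Z)=\kappa_x(\mathbb E[g(Y)|Z])=\kappa_x(\phi(Z)),
$$

which is the prescribed conditional probability. Thus (a) holds. Conversely, (a) implies that $g$ is oblique and takes values in the convex hull.

## Appendix D: Proof of Theorem 5

Clearly 1) implies 2).

Assume 2). Let $\lambda$ be any Borel function of $Z$ with values in $[1/4,3/4]$, and define a binary signal by $\mathbb P(X=1|Z)=\Pi_Z\Pi_Y\lambda$. Theorem 4 gives $g^\star=\Pi_Y\lambda$, while $g_0=\Pi_Y\Pi_Z\Pi_Y\lambda$. These functions $\lambda$ span a dense subspace of the range of $\Pi_Z$, so $T=\Pi_Y\Pi_Z$ satisfies $T^2=T$. An idempotent Hilbert space operator of norm at most one is self-adjoint, which gives 3).

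Assume 3). Fix $P\in\mathcal F$ and a Borel function $h$ with finitely many distinct values $h_i$. By commutation, $\nu_i=\Pi_Z1\{h(Y)=h_i\}$ is a.s. both a function of $Z$ and a function of $Y$. Given $(Y,Z)$, draw $H'=h_i$ with probability $\nu_i$. Then $H'$ is a perturbation, and $(H',Z)$ has the law of $(h(Y),Z)$. Draw $X$ from its $P$-conditional law given $(h(Y),Z)$, evaluated at $(H',Z)$. This defines an extension.

Let $\bar h=\sum_i\nu_ih_i=\mathbb E[H'|Y]$. The perturbation $H=H'-\bar h$ is centered, and $\mathbb E\|H\|^2\le\mathbb E\|H'\|^2$. Since $\bar h$ is also a function of $Z$, we have $\mathbb E[\bar h^TU]=0$. By (16),

$$
R^\star=S\ge\mathbb E_P\big[2h(Y)^TU-\|h(Y)\|^2\big].
$$

The supremum of the right side over $h$ is $\mathbb E\|\mathbb E_P[U|Y]\|^2$, the regret of $g_0$ under $P$. Thus $R^\star\ge R(g_0)$, proving 1).

If 3) fails, some binary signal has $R(g^\star)<R(g_0)$. By (10), the strict inequality between these two estimators persists for $X_\tau$ with $\tau$ small. This proves the last statement.

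## Appendix E: Proof of Theorem 7

Let $\mathcal C$ be the convex hull of $\mathcal X$. Projecting $c$ onto $\mathcal C$ increases none of the distances in (11), so the minimizing $c$ lies in $\mathcal C$. Define

$$
G_w(a)=2\,\mathbb Ea(Z,X)+\mathbb E\min_cB(a,w(Y),c),
$$

and define $G_{\hat w}$ similarly. The potential $\psi_a(z,h)=\max_{x\in\mathcal X}\{h^Tx-a(z,x)\}$ satisfies $\psi_a^*\le a$ on $\mathcal X$ and $b_{\psi_a}(y,c)=B(a,w(y),c)$. By (15),

$$
R(g)\le2\,\mathbb Ea(Z,X)+\mathbb EB(a,w(Y),g(Y)). \tag{21}
$$

We first find $a^\circ\in[0,4]^{K\times m}$ with $G_w(a^\circ)\le R^\star$. Values of $z$ with probability zero do not affect $G_w$ and may be ignored. Take an optimal $\psi$ and put $a=\psi^*$ on $\mathcal X$, allowing $+\infty$ at pairs of probability zero. Then $\psi_a\le\psi$, so $G_w(a)\le R^\star$. Subtracting a function of $z$ from $a$ does not change $G_w$, so assume that $\min_xa(z,x)=0$ for each $z$.

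Let $a^\circ=\min\{a,4\}$. For $\|h\|\le2$ and $x,x'\in\mathcal X$ we have $h^Tx-4\le h^Tx'$, so $\psi_{a^\circ}=\psi_a$ on this ball. For $c\in\mathcal C$, the supremum (4) for $\psi_{a^\circ}$ is attained at a point $h=\sum_zw_z\xi_z-c$ of the ball. Hence $B(a^\circ,w,c)\le B(a,w,c)$ on $\mathcal C$, and $G_w(a^\circ)\le R^\star$.

For $a\in[0,4]^{K\times m}$, $c\in\mathcal C$ and probability vectors $w,w'$,

$$
|B(a,w,c)-B(a,w',c)|\le8\|w-w'\|_1. \tag{22}
$$

Indeed, the squared distance in (11) changes by at most $4\|w-w'\|_1$. So does the linear term, because $\sum_z(w_z-w'_z)=0$ and $|a-2|\le2$.

Let $\Omega$ be the largest absolute difference, over $a\in[0,4]^{K\times m}$, between the objective in (12) and $G_{\hat w}(a)$. The functions $2a(z,x)$ and $\min_cB(a,\hat w(y),c)$ are bounded by 8 in absolute value and are 2-Lipschitz in $a$ for the maximum norm. Each of the two classes therefore has uniform covering numbers at most $(1+8/t)^{mK}$ at scale $t$. The entropy-integral maximal inequality [16, Theorem 2.14.1] gives

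$$
\mathbb E\Omega\le\frac{C_1}{\sqrt n}\int_0^8\sqrt{1+mK\log(1+8/t)}\,dt\le C_2\sqrt{\frac{mK}{n}},
$$

with universal constants $C_1$ and $C_2$.

Write $\epsilon=\mathbb E\|\hat w(Y)-w(Y)\|_1$. By (21), (22) and the optimality of $\hat a$,

$$
R(\hat g)\le G_{\hat w}(\hat a)+8\epsilon\le G_{\hat w}(a^\circ)+2\Omega+8\epsilon\le R^\star+2\Omega+16\epsilon .
$$

Taking expectations and applying (8) completes the proof.
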